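# Sharp limits for approximate Bayesian computation via the energy statistic at small thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) with the two-sample energy statistic is known to concentrate when its threshold exceeds the sampling noise, and to return the exact posterior when the threshold tends to zero for fixed data. We show that, between these regimes, it can be much worse than in either, even for well-specified models. The data are IID and bounded, and the observed and simulated samples have the same size $n$.

First, if rejection ABC keeps a fraction $q\in[e^{-n},n^{-2}]$ of its simulations, then its worst-case concentration radius, under a standard prior mass condition, has exact order $\sqrt{\log(1/q)/n}$. This radius grows with the simulation effort. Second, for quadratically identified one-parameter models on $[0,1]^d$ with $\alpha$-Hölder log-likelihood ratios, the worst rate over thresholds at most $1/n$ is $n^{-\alpha/d}$ if $\alpha<d/2$. The root-$n$ rate holds at all of these thresholds if $\alpha\ge d/2$. The models attaining both lower bounds depend on $n$. Third, we give a fixed example: a bivariate beta family with shape below $1/8$ and exponential weights. As the threshold decreases, its pseudo-posterior is first root-$n$ consistent, then biased at a slower rate, and finally asymptotically exact.

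## 1 Introduction

Bayesian inference requires a likelihood, which is often unavailable for models that are easy to simulate. ABC replaces it by a comparison between observed and simulated data. A parameter value is retained when the two samples differ by less than a threshold $\epsilon$. In practice, the threshold is commonly chosen so that a small fraction $q$ of the simulations is retained.

Discrepancies between empirical measures make this comparison possible without summary statistics. Examples are the maximum mean discrepancy (Park et al., 2016), the Wasserstein distance (Bernton et al., 2019), and the energy statistic (ES), which was proposed for this purpose by Nguyen et al. (2020). The latter authors give two guarantees for small thresholds. By their Proposition 2, the pseudo-posterior tends to the posterior as $\epsilon\to0$ with $n$ fixed. By their Proposition 3, it concentrates as $n\to\infty$, provided that the threshold dominates the sampling noise. This suggests that the proviso is technical, and that a smaller threshold costs only computing time.

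In this article, we show that the two guarantees cannot be joined, and we measure the gap between them. Under a prior mass condition, the concentration radius at acceptance rate $q\in[e^{-n},n^{-2}]$ is $O(\sqrt{\log(1/q)/n})$. Theorem 1 shows that this order is attained by $n$-dependent models whose exact posterior has radius $n^{-1/2}$. In those models, acceptance rate $n^{-1/2}$ gives the root-$n$ rate, whereas acceptance rate $n^{-2}$ can give credible intervals whose coverage tends to zero. Theorem 2 identifies $d/2$ as the smoothness that rules out such a loss of rate, uniformly over a Hölder class of one-parameter models. Theorem 3 computes the bias in a fixed beta family with small shape, under exponential weights.

For summaries of fixed dimension, the small-threshold asymptotics of ABC are favorable (Frazier et al., 2018; Li and Fearnhead, 2018). For discrepancies, the concentration bounds of Bernton et al. (2019) and Legramanti et al. (2025) require thresholds above the noise. The nonparametric rates of Nguyen (2026) use thresholds on the scale of the noise. Frazier (2020) treats smaller thresholds under a high-level assumption on small ball probabilities.

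Two negative results are closest to ours. Frazier et al. (2020) show that too small a threshold can prevent concentration in a *misspecified* model. Dean et al. (2014) show that matching observations one by one yields a convolved likelihood, and hence a bias that vanishes with the threshold; see also Wilkinson (2013). Our examples use the mechanism of Dean et al. What is new is that the ES switches this mechanism on only at small thresholds, so that the error is not monotone, and that the resulting loss matches general upper bounds.

Section 2 sets out the ABC framework, and Section 3 collects properties of the ES. The sharp bounds are proved in Section 4. Section 5 treats the beta family, and Section 6 concludes.

## 2 Rejection and importance sampling ABC

Let $\{P_\theta:\theta\in\mathbb T\}$ be laws on a compact set $\mathbb X\subset\mathbb R^d$, and let $\Pi$ be a prior. Except in Section 5, $\mathbb X=[0,1]^d$. We observe an IID sample $X=(X_1,\dots,X_n)$ from $P_0=P_{\theta_0}$, and simulate $Y=(Y_1,\dots,Y_n)$ from $P_\theta$. The empirical measures are $\hat P_X$ and $\hat P_Y$, and the V-statistic estimator of the ES is
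$$V=\frac1{n^2}\sum_{i,j}\big(2|X_i-Y_j|-|X_i-X_j|-|Y_i-Y_j|\big).$$

For a weight function $w$, the approximate likelihood, the acceptance rate and the pseudo-posterior are
$$L_\epsilon(\theta)=\mathbb E_\theta[w(V,\epsilon)\mid X],\qquad a(\epsilon)=\int L_\epsilon\,d\Pi,\qquad \Pi_\epsilon(d\theta)=\frac{L_\epsilon(\theta)\Pi(d\theta)}{a(\epsilon)}.$$
Section 4 uses rejection weights $w=\mathbf 1\{V\le\epsilon\}$, and Section 5 uses $w=e^{-V/\epsilon}$. Since $V$ is a squared distance, its noise level is $1/n$. For rejection weights, the quantile rule takes
$$\epsilon(q)=\inf\{\epsilon:a(\epsilon)\ge q\},\qquad\text{so that } a(\epsilon(q))\ge q .$$

A random distribution on $\mathbb T$ *contracts at rate* $r_n$ if its mass on $\{|\theta-\theta_0|>M_nr_n\}$ tends to zero in probability for every $M_n\to\infty$. Positive constants $c,C$ may change between occurrences and never depend on $n$. We use the following observation several times, together with its mirror image.

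**(T)** If a log-density on an interval has derivative at least $\lambda>0$ up to the point $x+y$, where $y>0$, then the mass to the left of $x$ is at most $e^{-\lambda y}$. This follows by translating by $y$.

## 3 The energy statistic (ES)

For a compactly supported signed measure $\mu$ of total mass zero, put
$$\|\mu\|^2=-\iint|x-y|\,\mu(dx)\mu(dy)=c_d\int\frac{|\hat\mu(t)|^2}{|t|^{d+1}}\,dt,\qquad c_d=\frac{\Gamma(\frac{d+1}2)}{\pi^{(d+1)/2}}.$$
The second equality is Proposition 1 of Székely and Rizzo (2013). This is a Hilbertian norm, and $V=\|\hat P_X-\hat P_Y\|^2$. We need four properties.

**(E1)** For every $\tau>0$, $\|\mu\|^2\ge\iint\tau e^{-|x-y|/\tau}\mu(dx)\mu(dy)$. Indeed, the spectral density of this kernel is $c_d(\tau^{-2}+|t|^2)^{-(d+1)/2}$.

**(E2)** For a Schwartz function $g$, the Cauchy–Schwarz inequality gives
$$|\mu(g)|\le C\|\mu\|\Big(\int|t|^{d+1}|\hat g(t)|^2dt\Big)^{1/2}.$$
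For a fixed smooth bump rescaled to radius $r$, the right side is $Cr^{-1/2}\|\mu\|$.

**(E3)** Let $\psi=\delta_{x+u}-\delta_x$ and $\psi'=\delta_{x'+u'}-\delta_{x'}$. Then $\|\psi\|^2=2|u|$. If $|u|+|u'|\le|x-x'|/2$, then $|\langle\psi,\psi'\rangle|\le2|u||u'|/|x-x'|$, because the Hessian of $|z|$ has norm at most $1/|z|$.

**(E4)** Under $P_\theta$, we have $\mathbb E\|\hat P_Y-P_\theta\|^2\le C/n$ and $\mathbb P(\|\hat P_Y-P_\theta\|>t)\le2e^{-cnt^2}$, with constants depending only on $\mathbb X$. The second bound is Hoeffding's inequality in Hilbert space (Pinelis, 1994).

We write $\Delta=\|\hat P_X-P_0\|$, which is $O_P(n^{-1/2})$.

## 4 Theoretical results

### 4.1 Behavior as $q\to0$

#### 4.1.1 Analysis with a generic model

We begin with an upper bound, obtained by the usual argument (cf. Bernton et al., 2019). Its hypothesis is Assumption A3 of Nguyen et al. (2020), in the well-specified case.

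**Proposition 1.** *Suppose that $\Pi(\|P_\theta-P_0\|\le t)\ge c_\pi t^\nu$ for $0<t\le1$. If $q\le c_\pi n^{-\nu/2}/2$, then*
$$\Pi_{\epsilon(q)}\Big(\|P_\theta-P_0\|>2\Delta+C\sqrt{\log(1/q)/n}\Big)\le2q,$$
*where $C$ depends only on $d$.*

*Proof.* If $\|P_\theta-P_0\|\le n^{-1/2}$, then (E4) gives $\sqrt V\le\Delta+Cn^{-1/2}$ with probability at least $1/2$. Hence $\sqrt{\epsilon(q)}\le\Delta+Cn^{-1/2}$. By the triangle inequality and (E4),
$$L_{\epsilon(q)}(\theta)\le2\exp\Big\{-cn\big(\|P_\theta-P_0\|-2\Delta-Cn^{-1/2}\big)_+^2\Big\}.\tag{1}$$
On the set in the statement, this is at most $2q^2$. Divide by $a(\epsilon(q))\ge q$. ∎

The factor $\sqrt{\log(1/q)}$ comes from a crude division by the acceptance rate. We now show that it cannot be removed.

#### 4.1.2 Analysis with a marked model

The construction has two constants, a large $R$ and a small $s\in(0,1]$, and two sequences,
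$$K\to\infty,\quad K\le n/2,\qquad 0<S\le\sqrt{n/K}.$$
Put $J=\lceil RK\rceil$, $\omega=1/(5\lceil J^{1/d}\rceil)$ and $h=\omega/R^2$. Choose distinct points $z_1,\dots,z_J$ of a cubic grid of mesh $\omega$ in $[2/5,3/5]^d$. Let $z_\pm=(\frac12\pm\frac25,\frac12,\dots,\frac12)$, and fix orientations $\sigma\in\{0,1\}^J$.

Take $\mathbb T=[-1/4,1/4]$, the uniform prior, and $\theta_0=0$. Define $p_\theta$ by
$$\operatorname{logit}p_\theta=\log3+\beta_\theta,\qquad\beta_\theta=s\tanh(S\theta),$$
so that $p_0=3/4$. An observation from $P_\theta$ is generated as follows.

1. With probability $1-K/n$, it is a *coin toss*, placed at $z_\pm$ with probabilities $\frac12\pm\theta$.
2. Otherwise it is *marked*. Choose a cell $j\le J$ uniformly, and a Bernoulli$(p_\theta)$ mark. Place the observation at $z_j+he_1$ if the mark equals $\sigma_j$, and at $z_j$ if not.
3. Add independent noise with a smooth density, supported in the ball of radius $h/n^2$.

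The last step only serves to give smooth Lebesgue densities. It changes $n^2V$ by at most $8h$. The Fisher information is
$$\frac{1-K/n}{1/4-\theta^2}+\frac Kn\,p_\theta(1-p_\theta)(\beta'_\theta)^2\in[2,6].$$
Thus the total variation distance between $P_\theta$ and $P_0$ is at most $C|\theta|$. Applying (E2) to a bump around $z_+$, we obtain
$$c|\theta|\le\|P_\theta-P_0\|\le C|\theta|.\tag{2}$$

We consider the thresholds and acceptance events
$$\epsilon_u=2hKu/n^2,\qquad \mathcal A_u=\{V\le\epsilon_u\},\qquad u\in[1/8,1/4].$$
Informally, these force the simulated sample to occupy nearly the same cells as the data, while a fraction $u$ of the marks may differ. The permitted changes favor the more probable mark. Accepted samples therefore contain too many ones.

Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $p\in[5/8,7/8]$ and $u\in[1/10,3/10]$, define
$$\begin{aligned}I(p,u)&=\min\Big\{\tfrac34\mathrm{kl}(x_1,1-p)+\tfrac14\mathrm{kl}(x_0,p):\tfrac34x_1+\tfrac14x_0\le u\Big\}\\&=\max_{\lambda\ge0}\Big\{-\lambda u-\tfrac34\log\big(p+(1-p)e^{-\lambda}\big)-\tfrac14\log\big(1-p+pe^{-\lambda}\big)\Big\}.\end{aligned}$$
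The two expressions agree by Lagrange duality. The mean fraction of mismatches is $3/4-p/2>u$, so the maximizer $\lambda$ is unique, positive and smooth in $(p,u)$. Hence $I$ is smooth and $\partial_uI=-\lambda<0$. With $y=e^{-\lambda}\in(0,1)$,
$$\partial_pI(3/4,u)=-\frac{8y(1-y)}{(3+y)(1+3y)}\le-c_1<0.\tag{3}$$

Let $N=(N_-,N_+,N_1,\dots,N_J)$ be the observed counts at the coin sites and in the cells. Let $N'$ be the simulated counts. Write $Q_p$ for the law of $Y$ with a fair coin and mark probability $p$, so that $Q_{3/4}=P_0^n$. The probability $m(N)=Q_p(N'=N)$ does not depend on $p$.

**Lemma 1.** *There are numbers $\eta_R\to0$, as $R\to\infty$, with the following property. For each large $R$, one can choose $\sigma=\sigma^{(n)}$ so that, with probability tending to one, for all $p\in[5/8,7/8]$ and $u\in[1/8,1/4]$:*

*(i) on $\mathcal A_u$, $\sum_j(N'_j-N_j)^2\le K/R$, where the sum includes the coin sites;*

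*(ii) $|\log Q_p(\mathcal A_u)-\log m(N)+KI(p,u)|\le\eta_RK$;*

*(iii) $|\log m(N)+\frac12\log n+K\log(eR)|\le\eta_RK$.*

*Proof.* In this proof, $C$ does not depend on $R$.

*Typical data.* The number of marked observations is $k=K+O_P(\sqrt K)$, and $3K/4+O_P(\sqrt K)$ of them have mark one. Also $N_\pm=(n-K)/2+O_P(\sqrt n)$. The number of colliding pairs, $W=\sum_{j\le J}\binom{N_j}2$, has mean at most $K/(2R)$ and variance $O(K)$. We may thus assume that $W\le K/R$. At most $2W$ observations then lie in multiply occupied cells.

We have
$$m(N)=\mathbb P\{\mathrm{Bin}(n,K/n)=k\}\;\mathbb P\{\mathrm{Bin}(n-k,1/2)=N_+\}\;\frac{k!}{J^k\prod_{j\le J}N_j!}.$$
Stirling's formula and $\sum_{j\le J}\log N_j!\le W$ give (iii).

*The shape of the acceptance region.* Let $A_j$ and $A_j'$ be the observed and simulated counts at $z_j+he_1$, and put $\psi_j=\delta_{z_j+he_1}-\delta_{z_j}$. Then $|n^2V-\|\mu\|^2|\le8h$, where
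$$\mu=\sum_j(N'_j-N_j)\delta_{z_j}+\sum_{j\le J}(A'_j-A_j)\psi_j .$$
Take $\tau=Rh=\omega/R$ in (E1). For that kernel, consider the Gram matrix of the measures $\delta_{z_j}/\sqrt\tau$ and $\psi_j/\sqrt{2h}$.

Its diagonal entries are $1+O(1/R)$. The entry joining the two measures of one cell is $O(R^{-1/2})$. Entries joining different sites are at most $CRe^{-|z_j-z_{j'}|/\tau}$. The sites are $\omega$-separated, so these last entries sum to at most $CRe^{-R/2}$ in each row. By diagonal dominance,
$$\|\mu\|^2\ge(1-CR^{-1/2})\Big\{Rh\sum_j(N'_j-N_j)^2+2h\sum_{j\le J}(A'_j-A_j)^2\Big\}.$$
This proves (i). It also shows that, on $\mathcal A_u$,
$$\sum_{j\le J}(A'_j-A_j)^2\le K(u+CR^{-1/2}).\tag{4}$$

*Upper bound in (ii).* The counts are integers, so (i) implies $\sum_j|N'_j-N_j|\le K/R$. With $i=\lfloor K/R\rfloor$, the number of such vectors $N'$ is at most $\binom{2J+4+i}{i}\le(CR^2)^{K/R}$.

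Let $\lambda_j$ be the expected count at site $j$. The probability of each such vector, divided by $m(N)$, is
$$\prod_j\lambda_j^{N'_j-N_j}\frac{N_j!}{N'_j!}\le(2R)^{K/R}e^W.$$
Here we used $\lambda_j\in[1/(2R),1]$ for the cells. For the coin sites, we used $\lambda_\pm\in[n/4,n/2]$ and $N_\pm,N'_\pm\in[n/8,n]$.

Now condition on $N'$. All but at most $3K/R$ of the observed marked points lie in cells with $N_j=N'_j=1$. In those cells, the simulated marks are independent Bernoulli$(p)$ variables, and (4) bounds the number of mismatches. Chernoff's bound, with the maximizer $\lambda$ in the definition of $I$, gives
$$Q_p(\mathcal A_u\mid N')\le\exp\{-KI(p,u)+CKR^{-1/2}\}.$$
Summing over $N'$ proves the upper bound.

*Choice of $\sigma$.* For a singly occupied cell, put $\xi_j=1$ if the observed point is at $z_j$, and $\xi_j=-1$ otherwise. For $b,b'\in\{0,1\}$, let
$$\Gamma_{bb'}=\sum\xi_j\xi_{j'}\langle\psi_j,\psi_{j'}\rangle,$$
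where the sum runs over ordered pairs of distinct singly occupied cells with observed marks $(b,b')$.

Draw $\sigma$ uniformly at random. Given the cells and the marks, the $\xi_j$ are then independent uniform signs. The $i$th nearest grid point to a given one is at distance at least $c\,\omega i^{1/d}$. By (E3), the conditional second moment of $\Gamma_{bb'}$ is therefore at most
$$Ch^4\omega^{-2}k\sum_{i\le k}i^{-2/d}=o(h^2k^2).$$
By Fubini's theorem, there are deterministic orientations $\sigma^{(n)}$ for which all four $\Gamma_{bb'}$ are $o_P(hK)$.

*Lower bound in (ii).* Condition on $N'=N$. Require that $A'_j=A_j$ in every multiply occupied cell. This has probability at least $8^{-2W}$.

Let $k_b$ be the number of singly occupied cells with observed mark $b$, and let $(x_1,x_0)$ attain $I(p,u-R^{-1/2})$. Require exactly $\lfloor x_bk_b\rfloor$ mismatches among these $k_b$ cells, for $b=0,1$. By Stirling's formula, this has probability at least $\exp\{-KI(p,u)-CKR^{-1/2}\}$.

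Given these requirements, $\mu=\sum_{j\in D}\xi_j\psi_j$, where $D$ is the random set of mismatches. The probability that two given cells both belong to $D$ depends only on their observed marks. Therefore, conditionally on the requirements,
$$\mathbb E[n^2V]\le2h|D|+\sum_{b,b'}|\Gamma_{bb'}|+8h\le2hK(u-R^{-1/2}/2).$$
By Markov's inequality, $\mathcal A_u$ has conditional probability at least $R^{-1/2}$. Multiplying these probabilities completes the proof. ∎

**Proposition 2.** *One can fix $R$ and $s$, depending only on $d$, so that the following statements hold for the orientations of Lemma 1.*

*(a) Put $v=KS/n$. If $nv^2\to\infty$, then $\sup_{1/8\le u\le1/4}\Pi_{\epsilon_u}(\theta\le cv)\to0$ in probability, where $c>0$ depends only on $d$.*

*(b) With probability tending to one,*
$$a(\epsilon_{1/8})<n^{-1}\exp\big[-K\{\log(eR)+I(3/4,1/5)\}\big]<a(\epsilon_{1/4}).$$

*Proof.* Let $k'$ be the number of simulated marked points, and let $T$ be the sum of their marks minus $3k'/4$. On $\mathcal A_u$, Lemma 1(i) gives
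$$k'\le2K,\qquad n':=N'_++N'_-\in[n/4,n],\qquad N'_+-N'_-=O_P(\sqrt n).$$
These bounds are uniform in $Y\in\mathcal A_u$ and in $u$.

*Accepted samples contain too many ones.* We have
$$\log\frac{dQ_p}{dQ_{3/4}}=T(\operatorname{logit}p-\log3)-k'\,\mathrm{kl}(3/4,p).$$
Take $p=3/4-t$ for a small $t>0$. On $\mathcal A_u\cap\{T\le tK\}$, it follows that $dQ_{3/4}/dQ_p\le e^{Ct^2K}$. By Lemma 1(ii) and (3),
$$Q_{3/4}(T\le tK\mid\mathcal A_u)\le\exp\{-K(c_1t-Ct^2-2\eta_R)\}\le e^{-c_1tK/2}.\tag{5}$$
For the last step, we first fix $t$ small and then take $R$ large.

*The pseudo-posterior as a mixture.* The log-likelihood ratio of $Y$, relative to $\theta=0$, is
$$\Lambda_Y(\theta)=N'_+\log(1+2\theta)+N'_-\log(1-2\theta)+T\beta_\theta-k'\,\mathrm{kl}(3/4,p_\theta).$$
Put $Z(Y)=\int e^{\Lambda_Y}d\Pi$, and let $\Pi(\cdot\mid Y)$ be the exact posterior given $Y$. Then
$$a(\epsilon_u)=\int_{\mathcal A_u}Z\,dQ_{3/4},\qquad\Pi_{\epsilon_u}(\cdot)=\frac1{a(\epsilon_u)}\int_{\mathcal A_u}\Pi(\cdot\mid Y)\,Z(Y)\,dQ_{3/4}.$$

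On $\mathcal A_u$, the last two terms of $\Lambda_Y$ are bounded by $CsK$. The sum of the first two vanishes at zero, has derivative $O_P(\sqrt n)$ there, and has second derivative of exact order $-n$ on $\mathbb T$. Hence
$$|\log Z(Y)+\tfrac12\log n|\le CsK+O_P(1).\tag{6}$$
Together with Lemma 1, this gives
$$\big|\log\{na(\epsilon_u)\}+K\{\log(eR)+I(3/4,u)\}\big|\le(2\eta_R+Cs)K+O_P(1).$$
Since $I$ is strictly decreasing in $u$, (b) follows for large $R$ and small $s$.

We also take $s\le t$ so small that $Cs\le c_1t/8$ in (6). By (5) and (6), the samples with $T\le tK$ then have vanishing weight in the mixture.

*The remaining samples.* Suppose that $Y\in\mathcal A_u$ and $T>tK$. Differentiating,
$$\Lambda_Y'(\theta)=\frac{2(N'_+-N'_-)-4\theta n'}{1-4\theta^2}+\beta_\theta'\{T-k'(p_\theta-3/4)\}.\tag{7}$$
As $|p_\theta-3/4|\le s/4$, the second term is at least $\beta'_\theta tK/2\ge0$. For $|\theta|\le v$ we have $|S\theta|\le1$. There $\beta'_\theta\ge sS/3$, and the second term is at least $st\,nv/6$.

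Up to an error $O_P(\sqrt n)=o_P(nv)$, the first term is at least $n|\theta|$ for $\theta\le0$, and at least $-6n\theta$ for $\theta\ge0$. With $c=st/150$, we conclude that $\Lambda'_Y\ge cnv$ on $[-1/4,2cv]$. By (T),
$$\Pi(\theta\le cv\mid Y)\le e^{-c^2nv^2}\to0,$$
which proves (a). ∎

We can now state the first main result.

**Theorem 1.** *Let $d\ge1$, and suppose that $q_n\ge e^{-n}$ and $nq_n\to0$. There is a sequence of models on $[0,1]^d$, with $\mathbb T=[-1/4,1/4]$, uniform prior and $\theta_0=0$, that have smooth densities, have Fisher information in $[2,6]$, and satisfy (2). For these models:*

*(a) the exact posterior and $\Pi_{\epsilon(n^{-1/2})}$ contract at rate $n^{-1/2}$;*

*(b) in probability,*
$$\Pi_{\epsilon(q_n)}\Big(\theta\le c\sqrt{\log\{1/(nq_n)\}/n}\Big)\to0 .$$

*The constants in (2) and (b) depend only on $d$.*

*Proof.* Use the marked model with
$$K=\frac{\log\{1/(nq_n)\}}{\log(eR)+I(3/4,1/5)},\qquad S=\sqrt{n/K}.$$
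Then $K\to\infty$, $K\le n/2$ and $v=\sqrt{K/n}$. By Proposition 2(b), $\epsilon(q_n)$ lies in $[\epsilon_{1/8},\epsilon_{1/4}]$ with probability tending to one. Proposition 2(a) now gives (b).

For the exact posterior, apply (7) to the observed sample, for which $T=O_P(\sqrt K)$. Since $0\le\beta'_\theta\le S$ and $p_\theta-3/4$ has the sign of $\theta$,
$$\operatorname{sign}(\theta)\Lambda_X'(\theta)\le-n|\theta|+O_P(\sqrt n).$$
The rate follows from (T).

Finally, let $q=n^{-1/2}$. Since $\Pi(|\theta|\le n^{-1/2})=4q$, the argument leading to (1) applies. Integrate (1) over $|\theta|>M_nn^{-1/2}$, using (2), and divide by $q$. The result tends to zero in probability. ∎

By (2), these models satisfy the hypothesis of Proposition 1 with $\nu=1$ and a fixed $c_\pi$. Thus, for $e^{-n}\le q\le n^{-2}$, the worst-case radius under this hypothesis has exact order $\sqrt{\log(1/q)/n}$. Moreover, in (b), every equal-tailed credible interval of fixed level misses $\theta_0$ with probability tending to one.

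### 4.2 Behavior over all $\epsilon\le1/n$

The scores in Theorem 1 oscillate rapidly. We now determine how much smoothness prevents a loss of rate.

Let $\mathcal M(\alpha,B)$ consist of the following models, with $\mathbb T=[-1/4,1/4]$, uniform prior and $\theta_0=0$. The law $P_0$ on $[0,1]^d$ is arbitrary, and $dP_\theta=e^{\ell_\theta}dP_0$. The functions $\ell_\theta:\mathbb R^d\to\mathbb R$ are supported in $[-1,2]^d$ and satisfy
$$\ell_0=0,\qquad\|\ell_\theta-\ell_{\theta'}\|_{C^\alpha}\le B|\theta-\theta'|,\qquad\mathrm{KL}(\theta):=-P_0\ell_\theta\ge\theta^2/B.$$
Here $C^\alpha$ is the usual Hölder space, with $\alpha>0$. Note that $\mathrm{KL}(\theta)=P_0(e^{\ell_\theta}-1-\ell_\theta)\le C\theta^2$.

We first bound the acceptance probability from below. The proof uses the classical link between covering numbers and small balls (cf. Kuelbs and Li, 1993).

**Lemma 2.** *For each $\eta\in(0,1)$, there is a constant $C_\eta$, depending only on $\eta$ and $d$, such that for every $P_0$, every $n$ and every $\delta\in(0,1]$,*
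$$\mathbb P\big\{L_{\delta/n}(\theta_0)\ge\exp(-C_\eta\delta^{-d})\big\}\ge1-\eta .$$

*Proof.* Let $\phi(x)=\delta_x-\delta_0$, so that $\|\phi(x)-\phi(y)\|^2=2|x-y|$. For $l\ge0$, let $\mathcal H_l$ be the span of the $\phi(z)$ with $z\in2^{-l}\mathbb Z^d\cap[0,1]^d$, and put $\mathcal H_{-1}=\{0\}$. These spaces are nested, and $\dim\mathcal H_l\le2^{(l+1)d}$.

For $Z=\sqrt n(\hat P_X-P_0)$, independence gives
$$\mathbb E\operatorname{dist}(Z,\mathcal H_l)^2\le\mathbb E\operatorname{dist}(\phi(X_1),\mathcal H_l)^2\le C2^{-l}.$$
Let $Z_l$ be the projection of $Z$ on $\mathcal H_l\ominus\mathcal H_{l-1}$. Take $A$ to be a large multiple of $1/\eta$, and let $l_*$ be the least integer with $A2^{-l_*}\le\delta/8$. By Markov's inequality, with probability at least $1-\eta/2$,
$$\operatorname{dist}(Z,\mathcal H_{l_*})^2\le A2^{-l_*},\qquad\|Z_l\|^2\le A2^{l_*-2l}\quad(0\le l\le l_*).$$

Cover the range of $Z_l$ by balls of squared radius $A2^{l-2l_*-1}$. The logarithm of the number of balls required is at most $C2^{ld}(l_*-l+1)$. Taking products, the displayed set is covered by $\mathcal N\le\exp(C2^{l_*d})$ balls of squared radius $2A2^{-l_*}\le\delta/4$.

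The balls with probability below $\eta/(2\mathcal N)$ have total probability at most $\eta/2$. If $Z$ lies in one of the others, then an independent copy of $Z$ lies in the same ball with probability at least $\eta/(2\mathcal N)$. In that case $nV\le\delta$. Since $2^{l_*}\le16A/\delta$, the result follows. ∎

**Theorem 2.** *Let $r_n=n^{-\min(\alpha/d,\,1/2)}$.*

*(a) For all $\alpha,B>0$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal M(\alpha,B)}\ \sup_{0<\epsilon\le1/n}\mathbb E\,\Pi_\epsilon(|\theta|>Mr_n)=0 .$$

*(b) If $\alpha<d/2$ and $B\ge B_0(\alpha,d)$, then there are a sequence of models in $\mathcal M(\alpha,B)$ and deterministic thresholds $\epsilon_n\asymp n^{-1-1/d}$ for which $\Pi_{\epsilon_n}(\theta\le c\,r_n)\to0$ in probability.*

*Proof.* (a) By the inclusions between Hölder spaces, we may assume that $\alpha\le d/2$. Fix $\eta>0$, on which constants may depend. Put
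$$\delta=n\epsilon,\qquad D=\sqrt n\,r_n\ge1,\qquad H=\sqrt n|\theta|,\qquad h=h_0\max(\delta,n^{-1/d}),$$
where $h_0$ is a small constant chosen below.

Let $\varphi$ have a smooth, compactly supported Fourier transform that equals one near zero. Put $g_\theta=\ell_\theta*h^{-d}\varphi(\cdot/h)$. Taylor's formula gives
$$\|\ell_\theta-g_\theta\|_\infty+\|\ell_\theta-g_\theta\|_2\le C|\theta|h^\alpha,$$
and the same bound holds at every bandwidth in $(0,1]$. Summing the $L^2$ bound over dyadic frequency shells, and using $2\alpha<d+1$,
$$\int|t|^{d+1}|\hat g_\theta|^2dt\le C\theta^2h^{2\alpha-d-1}.$$

Define $\xi(\theta)=n(\hat P_X-P_0)g_\theta$ and $U=n(\hat P_Y-P_0)(\ell_\theta-g_\theta)$. Then
$$\sum_i\ell_\theta(Y_i)=-n\mathrm{KL}(\theta)+\xi(\theta)+n(\hat P_Y-\hat P_X)g_\theta+U.\tag{8}$$
The ratio $L_\epsilon(\theta)/L_\epsilon(0)$ is the mean of the exponential of (8), under $P_0^n$ conditioned on $\mathcal A=\{V\le\epsilon\}$. By Lemma 2, $L_\epsilon(0)>0$ almost surely.

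On $\mathcal A$, (E2) bounds the third term of (8) by
$$CH\sqrt\delta\,h^{\alpha-(d+1)/2}\le CHD .$$

Consider $U$. If $\delta\le n^{-1/d}$, then $|U|\le Cn|\theta|h^\alpha\le CHD$.

Suppose instead that $\delta>n^{-1/d}$. By Lemma 2, with probability at least $1-\eta$, we have $P_0^n(\mathcal A)\ge e^{-\kappa}$ for $\kappa=C_\eta\delta^{-d}$. Hoeffding's lemma gives $\mathbb Ee^{\lambda U}\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$, with $\varsigma=CHh^\alpha$. For $\lambda=1+\sqrt\kappa/\varsigma$, Jensen's inequality then yields
$$\log\mathbb E[e^{\pm U}\mid\mathcal A]\le\frac\kappa\lambda+\frac{\lambda\varsigma^2}2\le2\varsigma\sqrt\kappa+\frac{\varsigma^2}2\le CHD+\frac{H^2}{4B}.$$
The last step fixes $h_0$. Also $\mathbb E[e^U\mid\mathcal A]\ge1/\mathbb E[e^{-U}\mid\mathcal A]$. In both cases, therefore, for all $\theta$,
$$\Big|\log\frac{L_\epsilon(\theta)}{L_\epsilon(0)}+n\mathrm{KL}(\theta)-\xi(\theta)\Big|\le CHD+\frac{H^2}{4B}.$$

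The process $\xi$ is Lipschitz, vanishes at zero, and satisfies $\mathbb E|\xi(\theta)-\xi(\theta')|^2\le Cn|\theta-\theta'|^2$. By Fatou's lemma, $\mathbb E|\xi'(\theta)|\le C\sqrt n$ almost everywhere. Hence $\mathbb E\sup_{H\le2^i}|\xi|\le C2^i$, and summing over $i$ gives $\mathbb E\sup_\theta|\xi(\theta)|/(1+H)^{3/2}\le C$. With probability at least $1-\eta$, it follows that $|\xi(\theta)|\le C+H^2/(4B)$ for all $\theta$.

Thus, with probability at least $1-2\eta$, the log-ratio is at most $C(1+HD)-H^2/(2B)$ everywhere, and at least $-CD$ for $H\le1$. Consequently,
$$\Pi_\epsilon(H>MD)\le e^{CD}\int_{MD}^\infty e^{CHD-H^2/(2B)}dH .$$
This tends to zero as $M\to\infty$, uniformly in $D\ge1$. As $\eta$ is arbitrary, (a) follows.

(b) Use the marked model with $K=n/2$ and $S=h^\alpha$, where $h\asymp n^{-1/d}$ is now the spacing from Section 4.1.2. The coin alone gives $\mathrm{KL}(\theta)\ge\theta^2$.

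The log-likelihood ratio is constant on each ball of the support. At the marked sites it is $S$-Lipschitz in $\theta$, and at the coin sites it is $4$-Lipschitz. Extend it by disjoint smooth bumps, of radius $h/2$ at the marked sites and of fixed radius at the coin sites. Then
$$\|\ell_\theta-\ell_{\theta'}\|_{C^\alpha}\le C(1+Sh^{-\alpha})|\theta-\theta'|\le B_0|\theta-\theta'|.$$
Here $v=h^\alpha/2\asymp r_n$, and $nv^2\to\infty$ because $\alpha<d/2$. Apply Proposition 2(a) with $u=1/4$. ∎

The models in (b) satisfy (2) and (E4), with constants that do not depend on $n$. Without its requirement that the threshold dominate the noise, Proposition 3 of Nguyen et al. (2020) would assign them the radius $O(\sqrt{\log n/n})$. That requirement therefore cannot be dropped from a bound that is uniform over models.

## 5 Illustration on a bivariate beta model

The same phenomenon occurs in a fixed exponential family, and with smooth weights. On $\mathbb X=[-1,1]\times[0,1]$, let
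$$f_\theta(x)=\tfrac\theta2|x_1|^{\theta-1}.$$
The first coordinate is a Beta$(\theta,1)$ variable with a random sign, and the second is uniform. The prior is uniform on a compact interval $\mathbb T\subset(0,1]$, and $w=e^{-V/\epsilon}$.

**Theorem 3.** *Suppose that $\theta_0<1/8$ is an interior point of $\mathbb T$.*

*(a) If $\epsilon=1/n$, then $\Pi_\epsilon$ contracts at rate $n^{-1/2}$.*

*(b) There is a constant $b_0>0$, depending only on $\theta_0$, with the following property. If $\epsilon=2n^{-2-\gamma}$ and $4<\gamma<1/(2\theta_0)$, then for every $\zeta>0$, in probability,*
$$\Pi_\epsilon\big(|n^{\gamma\theta_0}(\theta-\theta_0)+b_0|>\zeta\big)\to0 .$$

*(c) If $\epsilon=2n^{-2-\gamma}$ and $\gamma>1/(2\theta_0)$, then the total variation distance between $\Pi_\epsilon$ and the exact posterior tends to zero in probability.*

*Proof.* (a) The Fisher information is bounded on $\mathbb T$, and $P_\theta(x_1^2)=\theta/(\theta+2)$. By (E2), $\|P_\theta-P_0\|\asymp|\theta-\theta_0|$. Jensen's inequality and (E4) give $L_\epsilon(\theta)\ge e^{-C(1+n\Delta^2)}$ for $|\theta-\theta_0|\le n^{-1/2}$. They also give $L_\epsilon(\theta)\le3\exp(-cn\|P_\theta-\hat P_X\|^2)$ for all $\theta$. Integrating these bounds proves (a).

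*Reduction to a product.* In (b) and (c), we have $\gamma>4$. Put $\rho=n^{-\gamma}$ and $E=n^2V/2$, so that $w=e^{-E/\rho}$. For a permutation $\sigma$, put $D_\sigma=\sum_i|Y_{\sigma(i)}-X_i|$.

By their second coordinates, the $X_i$ are $s$-separated with probability tending to one, where $s=n^{-2}/\log n$. Put $\tau=\rho n\log^2n$. Then $n\tau=o(s)$ and $\tau^2/s=o(\rho)$. If $D_\sigma\le s/4$, then (E3) gives
$$|E-D_\sigma|\le D_\sigma^2/s.\tag{9}$$

Suppose that $E\le\tau$. Applying (E2) to a bump centered at $X_i$ shows that some $Y_j$ lies within $C\tau$ of $X_i$. These balls are disjoint, so they define a permutation with $D_\sigma\le Cn\tau=o(s)$. By (9), $D_\sigma\le2\tau$.

Thus, whenever $\min(E,\min_\sigma D_\sigma)\le\tau$, some permutation satisfies $D_\sigma\le2\tau$ and $|E-D_\sigma|=o(\rho)$. At most one permutation can have $D_\sigma\le2\tau$. Uniformly in $Y$, it follows that
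$$e^{-E/\rho}=(1+o(1))\sum_\sigma e^{-D_\sigma/\rho}+O\big(n!\,e^{-n\log^2n}\big).$$
Let $Z_\theta(x)=\int_{\mathbb X}e^{-|y-x|/\rho}f_\theta(y)\,dy$. Since $Z_\theta(x)\ge c\rho^2$, the remainder is negligible after integration. Uniformly in $\theta$,
$$L_\epsilon(\theta)=(1+o(1))\,n!\prod_iZ_\theta(X_i).$$
We may therefore replace $L_\epsilon$ by this product.

*The perturbed score.* We have $\partial_\theta\log Z_\theta(x)=1/\theta+\log|x_1|+m_\theta(x)$. With $t=x_1/\rho$,
$$m_\theta(x)=\frac{\int e^{-|u|}\,|1+u_1/t|^{\theta-1}\log|1+u_1/t|\,du}{\int e^{-|u|}\,|1+u_1/t|^{\theta-1}du}.$$
The integrals are over $(\mathbb X-x)/\rho$, which contains a quarter of the unit disc. The function $m_\theta(x)$ is nondecreasing in $\theta$, since its derivative is a variance. We claim that, uniformly in $\theta$,
$$|m_\theta(x)|\le F(t):=C\begin{cases}1+|\log|t||,&|t|\le1,\\1/|t|,&|t|>1.\end{cases}\tag{10}$$

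For $|t|\le1$, multiply both integrals by $|t|^{\theta-1}$ and split off $-\log|t|$. The remaining numerator is bounded above, and the denominator is bounded below.

For $|t|>1$, the denominator is again bounded below. The region $|u_1|\le|t|/2$ contributes at most $C/|t|$ to the numerator. The rest contributes at most $C|t|e^{-|t|/8}$, by the substitution $u_1=tr$. This proves (10), even with the absolute value of the logarithm inside the integral.

Let $k(u_1)=\int e^{-|u|}du_2$ and $G_\theta=k*|\cdot|^{\theta-1}$. Since $\theta_0<1$, the functions $|t|^{\theta_0-1}F(t)$ and $|t|^{\theta_0-1}F(t)^2$ are integrable. Substituting $x_1=\rho t$ and using dominated convergence,
$$\mathbb E\,m_\theta(X_1)=\rho^{\theta_0}\{b(\theta)+o(1)\},\qquad\mathbb E\,m_\theta(X_1)^2\le C\rho^{\theta_0},$$
where $b$ is the continuous function
$$b(\theta)=\frac{\theta_0}2\iint\frac{k(t-r)\,|t|^{\theta_0-1}|r|^{\theta-1}\log|r/t|}{G_\theta(t)}\,dr\,dt .$$
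The integral converges absolutely. Exchanging $r$ and $t$,
$$b(\theta_0)=\frac{\theta_0}4\iint k(t-r)|rt|^{\theta_0-1}\log\Big|\frac rt\Big|\Big\{\frac1{G_{\theta_0}(t)}-\frac1{G_{\theta_0}(r)}\Big\}dr\,dt .$$
The function $G_{\theta_0}$ is a convolution of even unimodal functions, and so is even and nonincreasing in $|t|$. It is positive and vanishes at infinity, so it is not constant. Hence $b(\theta_0)<0$. Put $b_0=-\theta_0^2b(\theta_0)$.

(b) Here $v=\rho^{\theta_0}$ satisfies $v\to0$ and $nv^2\to\infty$. By Chebyshev's inequality, $(nv)^{-1}\sum_im_\theta(X_i)\to b(\theta)$ in probability. The convergence is uniform on $\mathbb T$, because the functions are monotone and the limit is continuous. Thus
$$\frac1{nv}\,\partial_\theta\sum_i\log Z_\theta(X_i)=-\frac{\theta-\theta_0}{v\,\theta\theta_0}+b(\theta)+o_P(1),$$
uniformly in $\theta$. For fixed $\zeta>0$, the right side is bounded below by a positive constant to the left of $\theta_0-(b_0+\zeta/2)v$. It is bounded above by a negative constant to the right of $\theta_0-(b_0-\zeta/2)v$. Now (b) follows from (T).

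(c) By (10), $\sup_\theta|\sum_im_\theta(X_i)|=O_P(n\rho^{\theta_0})=o_P(\sqrt n)$. Hence the logarithm of the ratio of the product to the exact likelihood has Lipschitz constant $o_P(\sqrt n)$.

The exact log-posterior has second derivative $-n/\theta^2\le-n$. If $\hat\theta$ is its mode, then $e^{\sqrt n|\theta-\hat\theta|}$ has bounded posterior mean. The ratio, normalized to equal one at $\hat\theta$, therefore tends to one in posterior mean absolute error. This proves (c). ∎

For example, take $\theta_0=1/50$. The threshold $1/n$ gives the root-$n$ rate. The threshold $2n^{-7}$ gives a bias of exact order $n^{-1/10}$. The threshold $2n^{-28}$ recovers the exact posterior. Taking $\gamma=5$ and $\theta_0$ small makes the polynomial rate in (b) as slow as desired.

## 6 Conclusion

We have shown that lowering the threshold of ES-based ABC can make its inference worse in a well-specified model. Under the prior mass condition of Proposition 1 with $\nu=1$, the worst-case radius is of order $\sqrt{\log(1/q)/n}$ for $e^{-n}\le q\le n^{-2}$. Over $\mathcal M(\alpha,B)$ with $B$ large, the root-$n$ rate holds uniformly at all thresholds below the noise level if and only if $\alpha\ge d/2$.

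These results have limits. The lower bounds of Theorems 1 and 2 use models that depend on $n$. Only Theorem 1 covers polynomial acceptance rates; the bad thresholds of Theorems 2 and 3 are far beyond the reach of plain rejection sampling. We have not determined the worst-case radius for $q$ between $1/n$ and $n^{-1/2}$. The restriction $\theta_0<1/8$ in Theorem 3 comes from our proof, and we do not claim that it is necessary.
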